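# Calculus on Solenoidal Attractors: Typical Boundaries Are Periodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skew product that expands a circle and contracts the real line by a factor $\gamma$ has an attractor made of uncountably many curves. Bamón, Kiwi, Rivera-Letelier and Urzúa conjectured that, $C^1$-generically, its upper boundary consists of finitely many pieces of unstable manifolds of periodic orbits. We prove this conjecture for every $\gamma\in(0,1)$. The property is open, dense and prevalent in every $C^r$ with $1\le r\le\infty$, and it holds for almost every trigonometric polynomial of sufficiently large degree. The proof uses the convexity of a discounted value function in the reward to count ties between optimal actions. More generally, we treat deterministic decision processes with contracting dynamics in any finite dimension. For a typical reward, all optimal trajectories converge to finitely many cycles, for every discount factor outside a set of Hausdorff dimension zero.

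## 1 Introduction

Fix an integer $\ell\ge2$, a number $\gamma\in(0,1)$ and a continuous function $R$ on the circle, and consider the cylinder map
$$F(x,t)=(\ell x \bmod 1,\ \gamma t+R(x)).$$
Its *solenoidal attractor* is a union of curves that may overlap enough to fill an annulus. Bamón et al. (2006) proposed that the boundary is nevertheless usually simple. In the formulation of Lopes and Oliveira (2018), their conjecture says that for fixed $\gamma$ and $C^1$-generic $R$, the upper boundary consists of finitely many pieces of unstable manifolds of periodic orbits. To our knowledge, this has been proved only under additional hypotheses.

The upper boundary is the graph of the value function of a discounted decision process. We study it through its convexity in the reward, with notation from the calculus of Jenner, van Hoof and Gleave (2022), which treats potential shaping as a gradient. On the optimal transitions, every reward is a gradient, so it is orthogonal to every divergence-free flow carried by them. Because of the discount, each state with two optimal actions produces such a flow, even if the two trajectories never meet again. These flows are linearly independent, so each tie costs one codimension.

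The argument is divided between two main sections. Section 4 makes this count precise. Section 5 applies it twice. The first application shows that optimal trajectories branch only a bounded number of times, which confines their limit set to a set of small dimension. The second shows that so small a set typically contains no tie at all, and this forces periodicity (Theorems 9 and 10). The conjecture follows in Theorem 11. All proofs are in Appendix A.

## 2 Related work

**Solenoidal attractors.** Tsujii (2001) studied the physical measures of these maps. Bamón et al. (2006) studied their topology using a twisted cohomological operator, which up to sign is the discounted gradient for this example. Lopes and Oliveira (2018) analyze the upper boundary through the Bellman equation. They prove the conjectured description for $C^2$ functions satisfying a twist condition and a combinatorial condition, and they study the regime $\gamma\to1$. We need no such conditions.

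**Ergodic optimization.** The undiscounted counterpart asks whether maximizing measures are typically periodic (Hunt and Ott 1996). Contreras (2016) proved this for generic Lipschitz functions over expanding maps, building on a zero-entropy theorem of Morris (2008). Gao, Shen and Zhang (2025) treated smooth and analytic functions over analytic expanding circle maps, including prevalence. We borrow from this literature the plan of proving low complexity first and periodicity second. Its theorems do not cover a fixed $\gamma<1$, where optimal trajectories need not maximize the average reward and several limit cycles can coexist robustly.

**Convexity and piecewise contractions.** Bernard and Contreras (2008) bounded the number of minimizing measures in generic families using singular sets of convex functions (see also Alberti, Ambrosio and Cannarsa 1992). Proposition 5 is a version of that idea with a fractal parameter set. Proposition 7 adapts the known fact that a piecewise contraction is asymptotically periodic if its limit set avoids the discontinuities (Catsigeras et al. 2016). Nogueira, Pires and Rosales (2018) proved typical periodicity for piecewise affine contractions with a given finite partition. In our setting the partition depends on the reward through an optimization, and is not known in advance to have finitely many components.

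**Discounted calculus.** Potential shaping is due to Ng, Harada and Russell (1999). The gradient, line integral and divergence below, and the orthogonality of gradients to divergence-free fields, follow Jenner et al. (2022).

## 3 Preliminaries

### 3.1 Calculus with discounting

A *transition graph* has states $\mathcal S$, transitions $\mathcal T$ and maps $\operatorname{src},\operatorname{tgt}:\mathcal T\to\mathcal S$. Every state has an outgoing transition. A *path* is a finite sequence of consecutive transitions, and a *trajectory* $\sigma=(e_0,e_1,\dots)$ is an infinite one.

Let $\gamma\in(0,1)$. For a bounded potential $\Phi:\mathcal S\to\mathbb R$ and a bounded reward $R:\mathcal T\to\mathbb R$, put
$$(\operatorname{grad}\Phi)(e)=\gamma\Phi(\operatorname{tgt}e)-\Phi(\operatorname{src}e),\qquad \int_\sigma R=\sum_{i\ge0}\gamma^iR(e_i).$$
If $\sigma$ starts at $x$, telescoping gives
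$$\int_\sigma\operatorname{grad}\Phi=-\Phi(x).\tag{1}$$

A *flow* is an absolutely summable function $z:\mathcal T\to\mathbb R$. We write $\langle z,R\rangle=\sum_e z(e)R(e)$ and
$$(\operatorname{div}z)(x)=\sum_{\operatorname{src}e=x}z(e)-\gamma\sum_{\operatorname{tgt}e=x}z(e).$$
Then $\langle z,\operatorname{grad}\Phi\rangle=-\sum_x\Phi(x)(\operatorname{div}z)(x)$.

A trajectory $\sigma$ from $x$ defines the flow $\mu_\sigma=\sum_i\gamma^i\mathbf 1_{e_i}$. It satisfies $\langle\mu_\sigma,R\rangle=\int_\sigma R$ and $\operatorname{div}\mu_\sigma=\mathbf 1_x$. The *value* $V(x)$ is the supremum of $\int_\sigma R$ over all trajectories from $x$.

When $\mathcal T$ is a metric space, we call $\sigma$ *asymptotically periodic* if $d(e_i,c_i)\to0$ for some periodic trajectory $(c_i)$. Throughout, $\dim$ denotes Hausdorff dimension.

### 3.2 Solenoidal attractors

Let $M$ be a closed connected Riemannian manifold. A $C^1$ map $E:M\to M$ is *expanding* if there is $\rho<1$ with $\|DE\,v\|\ge\rho^{-1}\|v\|$ for all tangent vectors $v$. For continuous $R:M\to\mathbb R$, let
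$$F(x,t)=(E(x),\ \gamma t+R(x)).$$
The attractor $\Omega$ is the set of points with a bounded backward orbit. The *unstable manifold* of a periodic orbit of $F$ is the set of points with a backward orbit converging to it.

The *backward graph* of $E$ has $\mathcal S=\mathcal T=M$, where $y$ is a transition from $E(y)$ to $y$. Its trajectories are the backward orbits of $E$. Unrolling $F$ along them gives
$$\Omega=\Big\{\big(x,\textstyle\int_\sigma R\big):\ \sigma\text{ starts at }x\Big\}.$$
The tails of $\sigma$ give a backward orbit of the point $(x,\int_\sigma R)$. This leads to the following dictionary.

| Decision process | Skew product |
|---|---|
| Discount factor | Contraction rate of the fibers |
| Returns from $x$ | Fiber of $\Omega$ over $x$ |
| Graph of $V$ | Upper boundary of $\Omega$ |
| Asymptotically periodic trajectory | Point on the unstable manifold of a periodic orbit |

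The lower boundary is the reflection of the upper boundary for $-R$.

## 4 Ties as divergence-free flows

### 4.1 Contracting transition graphs

We only use a few metric properties of the backward graph.

**Definition 1.** A transition graph is *contracting* if $\mathcal S$ and $\mathcal T$ are compact metric spaces, $\dim\mathcal S<\infty$, the maps $\operatorname{src},\operatorname{tgt}$ are continuous, and there are $\ell\in\mathbb N$, $\delta_0>0$ and $\rho\in(0,1)$ such that:

1. Each state has at most $\ell$ outgoing transitions, at pairwise distances greater than $3\delta_0$.
2. If $e$ leaves $x$ and $d(x,y)<\delta_0$, then some transition $e^y$ leaving $y$ satisfies $d(e,e^y)\le d(x,y)$ and $d(\operatorname{tgt}e,\operatorname{tgt}e^y)\le\rho\,d(x,y)$.

Backward graphs of expanding maps are contracting, as one sees by lifting short geodesics. So is any deterministic MDP whose finitely many actions are strict contractions of a compact, finite-dimensional state space. An example is a stable linear system with finitely many inputs, restricted to an invariant ball in an adapted norm.

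Applying condition 2 repeatedly continues a path or trajectory $\sigma$ from $x$ to one from $y$, which we denote by $\sigma^y$. After $i$ steps, both their states and their transitions are within $\rho^id(x,y)$ of each other. From now on, all graphs are contracting and all rewards lie in $C(\mathcal T)$, the continuous functions with the uniform norm.

**Lemma 2.**

1. For $d(x,y)<\delta_0$, $\sigma^y$ is the only path or trajectory from $y$, of the same length as $\sigma$, that stays within $2\delta_0$ of $\sigma$. If $x,y,y'$ have pairwise distances below $\delta_0$, then $(\sigma^y)^{y'}=\sigma^{y'}$.
2. $V(x)$ is jointly continuous in $(R,\gamma,x)$. For Lipschitz $R$ and compact $\Gamma\subset(0,1)$, it is Lipschitz in $(x,\gamma)\in\mathcal S\times\Gamma$, uniformly over rewards of bounded Lipschitz norm.
3. There are countably many periodic trajectories, and countably many asymptotically periodic trajectories from each state.

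Here the Lipschitz norm is the uniform norm plus the Lipschitz constant.

### 4.2 The optimal subgraph

Shape $R$ by its own value function to get $R^*=R+\operatorname{grad}V$. The Bellman equation says that $R^*\le0$, with equality on at least one transition out of every state. We call the transitions with $R^*(e)=0$ *optimal*, and likewise the paths and trajectories made of them. By (1),
$$\int_\sigma R=V(x)+\int_\sigma R^*$$
for $\sigma$ starting at $x$. So the optimal trajectories are exactly those attaining $V$, and on the optimal transitions $R=\operatorname{grad}(-V)$. A *tie* is a state with at least two optimal outgoing transitions.

**Lemma 3.** Termwise limits of optimal paths or trajectories are optimal, also when $(R,\gamma)$ varies along a convergent sequence. Given $(R,\gamma,x)$ and $n$, the following holds for all $(R',\gamma',y)$ close enough to $(R,\gamma,x)$. Every length-$n$ path from $y$ that is optimal for $(R',\gamma')$ equals $\sigma^y$ for a path $\sigma$ from $x$ that is optimal for $(R,\gamma)$.

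**Proposition 4.** Suppose $k$ distinct ties can be reached from $x$ by optimal paths, possibly of length zero. Then there are $k$ linearly independent divergence-free flows of the form $\mu_\sigma-\mu_{\sigma'}$, where $\sigma,\sigma'$ are optimal trajectories from $x$.

The discount is essential here. For $\gamma=1$, a tree directed away from its root carries no nonzero summable divergence-free flow, however often it branches.

### 4.3 The codimension of a tie

Each flow in Proposition 4 imposes a linear condition $\langle z,R\rangle=0$. There are uncountably many candidate flows, so we cannot simply discard one hyperplane for each. We use instead the convexity of $V(x)$ in $R$.

A *family* consists of a Lipschitz reward $R_0$ and finitely or countably many rewards $(\varphi_j)_{j\in I}$ with summable Lipschitz norms. We set
$$R_u=R_0+\sum_{j\in I}u_j\varphi_j,\qquad u\in Q=[-1,1]^I,$$
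and give $Q$ the product topology and the uniform product measure. The *rank* of $(x,\gamma)$ at $u$ is the affine dimension of
$$\Big\{\big(\textstyle\int_\sigma\varphi_j\big)_{j\in I}:\ \sigma\text{ is an optimal trajectory from }x\text{ for }(R_u,\gamma)\Big\}.$$

A family is *full* if the $\varphi_j$ span a dense subspace of $C(\mathcal T)$. No nonzero flow is then orthogonal to every $\varphi_j$. So in a full family, $k$ reachable ties force rank at least $k$.

**Proposition 5.** Fix a family, a compact set $P\subset\mathcal S\times(0,1)$ and an integer $k\ge1$. For almost every $u$, the set of points of $P$ with rank at least $k$ at $u$ is empty if $\dim P<k$, and has dimension at most $\dim P-k$ otherwise.

## 5 Typical periodicity

### 5.1 Locked rewards

Let $X_n$ be the set of endpoints of optimal paths of length $n$. These sets are nonempty, compact and decreasing.

**Definition 6.** The *limit set* of $(R,\gamma)$ is $X=\bigcap_nX_n$. The pair $(R,\gamma)$ is *locked* if $X$ contains no tie.

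Not every pair is locked. If $R$ is a gradient on the backward graph of an expanding circle map, then every state is a tie.

**Proposition 7.** The locked pairs form an open subset of $C(\mathcal T)\times(0,1)$. For a locked pair:

1. $X$ is finite, and each $p\in X$ has a unique optimal trajectory $c_p$, which is periodic.
2. There is an $n$ such that every optimal trajectory, after $n$ steps, has the form $c_p^{\,y}$ with $p\in X$. In particular, it is asymptotically periodic.
3. Each state $x$ has finitely many optimal trajectories $\sigma_1,\dots,\sigma_m$. For $y$ near $x$, every optimal trajectory from $y$ is one of the $\sigma_i^y$, so $V(y)=\max_i\int_{\sigma_i^y}R$.

We would like to apply Proposition 5 to the limit set. That set moves with the reward, however, while $P$ must be fixed. The next result provides a single small set that works for all nearby rewards.

**Proposition 8.** Suppose that for $(R,\gamma)$, at most $K$ optimal paths of length $n$ start at each state. Then there are a neighborhood $U$ of $(R,\gamma)$ and a compact set $Z\subset\mathcal S$ with
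$$\dim Z\le\frac{\log K}{n\log(1/\rho)}$$
such that $Z$ contains the limit set of every pair in $U$.

### 5.2 Typical rewards are locked

**Theorem 9.** Fix a contracting transition graph and a full family.

1. For each $\gamma\in(0,1)$, the pair $(R_u,\gamma)$ is locked for almost every $u$.
2. For almost every $u$, the set of $\gamma$ for which $(R_u,\gamma)$ is not locked is closed in $(0,1)$ and has Hausdorff dimension zero.

A Borel subset of a function space is *prevalent* if some compactly supported probability measure gives full mass to all its translates (Hunt, Sauer and Yorke 1992). Take any Banach space that embeds continuously in the Lipschitz rewards and is dense in $C(\mathcal T)$. It contains full families with arbitrary $R_0$ and arbitrarily small $\sum_j\|\varphi_j\|$. So for fixed $\gamma$, its locked rewards are open, dense and prevalent. Replacing $d$ by $d^\alpha$ and shrinking $\delta_0$ gives the same conclusion for Hölder rewards.

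For expanding maps, finitely many perturbations suffice, and they do not depend on $R_0$.

**Theorem 10.** Let $E$ be an expanding map of $M$, let $\gamma\in(0,1)$, and let $\varphi_1,\varphi_2,\dots$ be Lipschitz functions with dense span in $C(M)$. There is an $N_0$ with the following property. For every $N\ge N_0$ and every Lipschitz $R_0$, the pair $(R_0+\sum_{j\le N}u_j\varphi_j,\ \gamma)$ is locked for Lebesgue-almost every $u\in\mathbb R^N$.

### 5.3 The boundary of the attractor

For a locked pair, Proposition 7 shows that finitely many pieces of unstable manifolds of periodic orbits cover the upper boundary of $\Omega$. This holds in every dimension. The boundary could still switch between these pieces infinitely often, and on the circle we rule this out too.

**Theorem 11.** Let $E$ be a $C^1$ expanding map of the circle and let $\gamma\in(0,1)$. There are a $C^1$-open set $\mathcal G$ of $C^1$ functions and an integer $N_0$ such that:

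1. For $R\in\mathcal G$, the upper and lower boundaries of $\Omega$ are finite unions of compact $C^1$ arcs, each lying in the unstable manifold of a periodic orbit of $F$.
2. For every $R_0\in C^1$ and $N\ge N_0$, we have $R_0+p\in\mathcal G$ for Lebesgue-almost every real trigonometric polynomial $p$ of degree at most $N$.

In particular, $\mathcal G\cap C^r$ is open, dense and prevalent in $C^r$ for $1\le r\le\infty$. The same holds in the space of real functions with a bounded holomorphic extension to a given strip. Taking $E(x)=\ell x$ and $r=1$ proves the conjecture.

## 6 Conclusion

We used convexity and linear independence to count ties between optimal actions, and deduced that optimal behavior is typically periodic under discounted contracting dynamics. For solenoidal attractors, this settles the boundary conjecture and extends it to higher smoothness, to almost every reward, and to higher-dimensional bases.

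Our $N_0$ comes from compactness and is not explicit. We also do not treat $\gamma=1$, or prescribed small families of rewards. An interesting case of the latter is an unobserved MDP with positive transition matrices. Its belief dynamics are contracting, but rewards that are linear in the belief do not form a full family.

## A Proofs

### A.1 Ties as divergence-free flows

**Proof of Lemma 2.** (1) A path or trajectory from $y$ within $2\delta_0$ of $\sigma$ stays within $3\delta_0$ of $\sigma^y$. If the two differed, their first differing transitions would leave the same state and violate condition 1 of Definition 1. The second claim follows because $(\sigma^y)^{y'}$ stays within $2\delta_0$ of $\sigma$. Taking $y'=x$ shows that $\sigma\mapsto\sigma^y$ is a bijection.

(2) Let $\omega$ be the modulus of continuity of $R$. For $d(x,y)<\delta_0$, the bijection gives
$$|V(x)-V(y)|\le\sum_i\gamma^i\,\omega\big(\rho^id(x,y)\big).$$
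For Lipschitz $R$, this is at most $\operatorname{Lip}(R)\,d(x,y)/(1-\rho)$. Now let all discount factors be at most $b<1$. The bound $|V|\le\|R\|_\infty/(1-b)$ handles pairs with $d(x,y)\ge\delta_0$. Replacing $R$ by $R'$ changes $V$ by at most $\|R-R'\|_\infty/(1-b)$. Replacing $\gamma$ by $\gamma'$ changes it by at most $\|R\|_\infty|\gamma-\gamma'|/(1-b)^2$.

(3) Let $c,c'$ have period $n$ and start at $x,y$. If their first $n$ transitions are sufficiently close, then $c'=c^y$ by (1). Hence $d(x,y)\le\rho^nd(x,y)$, so $x=y$ and $c=c'$. By compactness of $\mathcal T^n$, there are finitely many trajectories of period $n$. By (1) again, an asymptotically periodic trajectory consists of a path followed by the continuation of a periodic trajectory. From a given state there are countably many choices of each. ∎

**Proof of Lemma 3.** The first claim holds because $R^*(e)$ is continuous in $(R,\gamma,e)$. If the second fails, take counterexamples with $(R',\gamma',y)\to(R,\gamma,x)$. A subsequence of the paths converges to an optimal path $\sigma$ from $x$. By Lemma 2(1), its terms eventually equal $\sigma^y$, a contradiction. ∎

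**Proof of Proposition 4.** Choose one optimal transition $\pi(y)$ at every state $y$. Let $s_1,\dots,s_k$ be the ties, and choose an optimal transition $e_j\ne\pi(s_j)$ leaving $s_j$. Fix an optimal path from $x$ to $s_j$, of length $t_j$.

Let $\sigma_j$ follow this path, take $e_j$, and then follow $\pi$ forever. Let $\sigma'_j$ follow the same path and then follow $\pi$ forever. Both are optimal, and $z_j=\mu_{\sigma_j}-\mu_{\sigma'_j}$ has divergence $\mathbf 1_x-\mathbf 1_x=0$.

The common initial path cancels in $z_j$, and $\pi$ never uses any $e_i$. Therefore $z_j(e_j)=\gamma^{t_j}$ and $z_j(e_i)=0$ for $i\ne j$. This proves independence. ∎

**Proof of Proposition 5.** For $p=(x,\gamma)$, write $V_u(p)$ for the value of $x$ under $(R_u,\gamma)$. By Lemma 2, there is an $L$ such that $V_u$ is $L$-Lipschitz on $P$ for all $u\in Q$.

Suppose $p$ has rank at least $k$ at $u$. Then there is a set $J\subset I$ of size $k$ such that the vectors $v_\sigma=(\int_\sigma\varphi_j)_{j\in J}$, for $\sigma$ optimal from $x$, affinely span $\mathbb R^J$. Their convex hull contains a closed ball with rational center $v$ and rational radius $\kappa>0$. For $h\in\mathbb R^J$, each such $\sigma$ has return $V_u(p)+v_\sigma\cdot h$ under $R_{u+h}$. Maximizing over $\sigma$ gives
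$$V_{u+h}(p)\ge V_u(p)+v\cdot h+\kappa|h|\qquad\text{for all }h\in\mathbb R^J.\tag{2}$$
There are countably many triples $(J,v,\kappa)$. It therefore suffices to fix one, let $W\subset P\times Q$ be the compact set where (2) holds, and prove the claim for the sections $W_u=\{p:(p,u)\in W\}$.

Suppose $(p,u)$ and $(q,u+h)$ both lie in $W$, with $h\in\mathbb R^J$. Apply (2) to the first with increment $h$ and to the second with increment $-h$. Adding gives
$$2\kappa|h|\le\big(V_{u+h}(p)-V_{u+h}(q)\big)+\big(V_u(q)-V_u(p)\big)\le2L\,d(p,q).$$
So once the coordinates outside $J$ are fixed, $W$ is the graph of an $(L/\kappa)$-Lipschitz map $g$ from a subset of $P$ to $\mathbb R^J$.

If $\dim P<k$, the image of $g$ is Lebesgue-null. The set $\{u:W_u\neq\emptyset\}$ is compact, so it is null by Fubini's theorem.

Otherwise, let $s>\dim P\ge k$. Let $H(u)$ be the $(s-k)$-dimensional Hausdorff content of $W_u$. An open cover of $W_u$ also covers all nearby sections, so $H$ is upper semicontinuous and hence measurable.

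Given $\varepsilon>0$, cover $P$ by sets $B_i$ of diameter at most $r_i$, with $\sum_i r_i^s<\varepsilon$. Each $g(B_i)$ lies in a ball $D_i$ of radius $Lr_i/\kappa$. With the other coordinates fixed, $H\le\sum_ir_i^{s-k}\mathbf 1_{D_i}$. The right side has integral at most $C\varepsilon$ over $\mathbb R^J$, where $C$ depends only on $k$ and $L/\kappa$. By Fubini's theorem, $H=0$ almost everywhere, so $\dim W_u\le s-k$ for almost every $u$. Finally, let $s$ decrease to $\dim P$ along a sequence. ∎

### A.2 Typical periodicity

**Proof of Proposition 7.** Distinct transitions leaving a state are more than $3\delta_0$ apart. With Lemma 3, this shows that limits of ties are ties, even when $(R,\gamma)$ varies. By compactness, a pair is locked exactly when, for some $n$, no optimal path of length $n$ ends at a tie. For fixed $n$ this condition is open, since a limit of violating paths is a violating path.

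Now let the pair be locked, and write $\pi(p)$ for the unique optimal transition at $p\in X$. The map $f(p)=\operatorname{tgt}\pi(p)$ sends $X$ into $X$. It is also onto. Indeed, each $q\in X$ is the target of an optimal transition with source in $X_n$, for every $n$, and a limit of these transitions has its source in $X$.

There is a $\delta\in(0,\delta_0/2)$ such that
$$p\in X,\ d(p,y)<\delta\quad\Longrightarrow\quad\pi(p)^y\text{ is the only optimal transition at }y.\tag{3}$$
Otherwise, counterexamples with $d(p,y)\to0$ would accumulate at a tie in $X$.

Cover $X$ by $m$ subsets of diameter less than $\delta$. By (3), $f$ shrinks the diameter of any such subset by the factor $\rho$. So for every $j$, the set $X=f^j(X)$ is covered by $m$ sets of diameter at most $\rho^j\delta$. Hence $|X|\le m$ and $f$ permutes $X$. This proves part 1.

By (3) and induction, the only optimal trajectory from $y\in B(p,\delta)$ is $c_p^{\,y}$. For large $n$, these open balls cover $X_n$. This proves part 2, and shows that each state has at most $\ell^n$ optimal trajectories.

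For part 3, take an optimal trajectory from $y$ near $x$. By Lemma 3, its first $n$ steps agree with some $\sigma_i^y$. After $n$ steps, $\sigma_i$ is at a point $w$ of some ball $B(p,\delta)$. If $y$ is close enough to $x$, then $\sigma_i^y$ is at a point $w'$ of the same ball. The only optimal trajectory from $w'$ is $c_p^{\,w'}=(c_p^{\,w})^{w'}$, which is the tail of $\sigma_i^y$. ∎

**Proof of Proposition 8.** Apply Lemma 3 at each state $x$. This gives a ball around $x$, which we take of radius below $\delta_0/2$, and a neighborhood of $(R,\gamma)$. Choose finitely many of the balls that cover $\mathcal S$, and let $U$ be the intersection of the corresponding neighborhoods. Choose $\delta>0$ so that every set of diameter at most $\delta$ lies in one of these balls.

Let $Y$ be such a set. Consider all paths of length $n$ that start in $Y$ and are optimal for some pair in $U$. They are continuations of at most $K$ fixed paths. By Lemma 2(1), their endpoints lie in $K$ sets of diameter at most $\rho^n\operatorname{diam}Y$.

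Start with a cover of $\mathcal S$ by $C$ sets of diameter at most $\delta$ and iterate. The endpoints of all paths of length $nj$ that are optimal for some pair in $U$ are covered by $CK^j$ sets of diameter at most $\rho^{nj}\delta$. Let $Z$ be the closure of the union of the limit sets of pairs in $U$. For every $j$, the closures of these $CK^j$ sets cover $Z$, which gives the dimension bound. ∎

**Proof of Theorem 9.** For part 1, let $\Gamma=\{\gamma\}$. For part 2, let $\Gamma\subset(0,1)$ be a compact interval. Countably many such intervals cover $(0,1)$, and closedness follows from Proposition 7.

*Step 1: bounded branching.* Fix an integer $k>\dim\mathcal S+1$, so that $k>\dim(\mathcal S\times\Gamma)$. Propositions 4 and 5 with $P=\mathcal S\times\Gamma$ give the following for almost every $u$: for all $\gamma\in\Gamma$, fewer than $k$ ties can be reached from any state by optimal paths.

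Call a state *periodic* if it lies on a closed path. By Lemma 2 there are countably many periodic states. Apply Proposition 5 with rank one to $\{x\}\times\Gamma$ for each of them. For almost every $u$, the set $B(u)$ of those $\gamma\in\Gamma$ for which some periodic state is a tie is then empty in part 1, and has dimension zero in part 2.

If $\gamma\notin B(u)$, no trajectory visits a tie twice. An optimal trajectory is then determined by its initial state and fewer than $k$ choices. Let $G\subset Q\times\Gamma$ be the set of $(u,\gamma)$ for which every state has at most $\ell^k$ optimal trajectories. We have shown that, for almost every $u$, $(u,\gamma)\in G$ for all $\gamma\in\Gamma\setminus B(u)$.

*Step 2: no ties in the limit set.* Fix $\eta\in(0,1)$ and choose $n$ with $\ell^k\le\rho^{-n\eta}$. Every optimal path extends to an optimal trajectory, so Proposition 8 applies at every point of $G$ with $K=\ell^k$.

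The map $u\mapsto R_u$ is continuous and $Q\times\Gamma$ is second countable. So countably many open sets $U_i$ cover $G$, each with a compact set $Z_i$ of dimension at most $\eta$ that contains the limit sets of all parameters in $U_i$. This collection does not depend on $u$.

Apply Proposition 5 with rank one to each $Z_i\times\Gamma$.

- In part 1, this set has dimension at most $\eta<1$. So for almost every $u$, no $Z_i$ contains a tie. Since $(u,\gamma)\in G$ for almost every $u$, the pair is almost surely locked.
- In part 2, this set has dimension at most $1+\eta$. So for almost every $u$, the points $(x,\gamma)\in\bigcup_iZ_i\times\Gamma$ at which $x$ is a tie form a set of dimension at most $\eta$. Every $\gamma\in\Gamma$ for which the pair is not locked lies in $B(u)$ or in the projection of this set. Letting $\eta\to0$ along a sequence finishes the proof. ∎

**Proof of Theorem 10.** Let $k=\dim M+1$ and choose $n$ with $nk+1<\rho^{-n}$. Write a trajectory from $x_0$ as $(x_1,x_2,\dots)$, with $E(x_j)=x_{j-1}$. We use three facts about $E$: a periodic point has exactly one periodic preimage, preimages of nonperiodic points are nonperiodic, and a nonperiodic point occurs at most once on a trajectory.

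*(a) Two trajectories from $x_0$ with $x_1\neq x_1'$ have different flows.* One of these two points, say $x_1$, is nonperiodic. It has mass $1$ in the first flow and at most $\gamma$ in the second.

*(b) If $nk+2$ trajectories from $x_0$ have distinct initial paths of length $n$, their flows have affine dimension at least $k$.* Define the *exit time* of a trajectory as the least $j\ge1$ for which $x_j$ is nonperiodic, or $\infty$ if there is none. At most one of the given trajectories has exit time greater than $n$. So some $k+1$ of them share an exit time $m\le n$.

Suppose $x_n=x'_j$ for two of these $k+1$ trajectories. If $x_0$ is nonperiodic, then $E^n(x_n)=x_0=E^j(x_n)$ forces $j=n$. If $x_0$ is periodic, then the number of iterates that $x_n$ needs to reach a periodic point equals both $n-m+1$ and $j-m+1$, so again $j=n$. But $x_n$ determines the initial path, so the two trajectories are the same. Thus each of the $k+1$ flows charges a point that the others do not, and they are linearly independent.

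*Choice of $N_0$.* Distinct preimages are uniformly separated. So as $x_0$ varies, the tuples in (a), and those in (b), form compact sets in the product topology. The integrals $\int_\sigma\varphi_j$ are continuous on them.

By density of the span, each tuple has an $N$ for which the vectors $(\int_\sigma\varphi_j)_{j\le N}$ have affine dimension at least $1$ in case (a), or at least $k$ in case (b). This condition is open and persists as $N$ grows. By compactness, a single $N_0$ works for all tuples.

*Conclusion.* Let $N\ge N_0$. Since $R_0$ is arbitrary and countably many translates of the cube cover $\mathbb R^N$, it suffices to treat $u\in[-1,1]^N$.

By (b) and Proposition 5 with $P=M\times\{\gamma\}$, for almost every $u$ each state has at most $nk+1$ optimal paths of length $n$. By Proposition 8 and the choice of $n$, these $u$ are covered by countably many open sets $U_i$ whose limit sets lie in fixed compact sets $Z_i$ with $\dim Z_i<1$. By (a), every tie has rank at least one. Proposition 5 with $P=Z_i\times\{\gamma\}$ now shows that for almost every $u$, no $Z_i$ contains a tie. ∎

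**Proof of Theorem 11.** Let $R\in C^1$ and let $\sigma=(x_1,x_2,\dots)$ start at $x$. The function $y\mapsto\int_{\sigma^y}R$ is $C^1$, and its derivative at $x$ is the *slope*
$$\sum_{j\ge1}\gamma^{j-1}\frac{R'(x_j)}{(E^j)'(x_j)}.$$
The slope is continuous in $(R,\sigma)$, with the $C^1$ topology on $R$. Call $R$ *transversal* if distinct optimal trajectories from the same state always have distinct slopes. Let $\mathcal G_+$ be the set of transversal $R$ for which $(R,\gamma)$ is locked, and put $\mathcal G=\mathcal G_+\cap(-\mathcal G_+)$. By symmetry, it suffices to treat $\mathcal G_+$ and the upper boundary.

*The boundary.* Let $R\in\mathcal G_+$. By Proposition 7, near each $x$ the function $V$ is the maximum of finitely many functions $\int_{\sigma_i^y}R$. They agree at $x$ and have distinct derivatives there. So on a short closed interval on either side of $x$, $V$ equals one of them.

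All continuations $\sigma_i^y$ are asymptotic to the same periodic trajectory as $\sigma_i$. The corresponding arc therefore lies in the unstable manifold of one periodic orbit. Compactness of the circle gives finitely many arcs.

*Openness.* Let $R_i\to R\in\mathcal G_+$ in $C^1$. By the proof of Proposition 7, there is an $n$ such that for large $i$, no optimal path of length $n$ for $R_i$ ends at a tie. So $(R_i,\gamma)$ is locked, and distinct optimal trajectories from one state differ within their first $n$ transitions.

Suppose infinitely many $R_i$ had two such trajectories with equal slopes. A subsequence of these pairs would converge to two distinct optimal trajectories for $R$, from one state and with equal slopes. This contradicts transversality.

*Full measure.* Let $(\varphi_j)$ be the real trigonometric basis, ordered by degree. Take the degree large enough for Theorem 10, and let $R_u=R_0+\sum_ju_j\varphi_j$. Almost every $R_u$ is locked, and then all its optimal trajectories are asymptotically periodic.

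Fix a rational point $x$, two asymptotically periodic trajectories $\sigma,\sigma'$ from $x$, and an index $j$. By Lemma 2 there are countably many such choices. With all coordinates other than $u_j$ fixed, write
$$\int_{\sigma^y}R_u-\int_{\sigma'^{\,y}}R_u=a(y)+u_j\,b(y),\qquad d(x,y)<\delta_0,$$
where $b(y)=\int_{\sigma^y}\varphi_j-\int_{\sigma'^{\,y}}\varphi_j$.

If this difference and its derivative both vanish at a point where $b\ne0$, then $u_j$ is a critical value of the $C^1$ function $-a/b$ on $\{b\neq0\}$. By Sard's theorem in one variable, these values form a null set. The set of $u$ for which this happens is $\sigma$-compact, so it is null by Fubini's theorem. Discard all these countably many null sets.

Suppose a remaining locked $R_u$ had two distinct optimal trajectories from some $y$ with equal slopes. They are continuations of asymptotically periodic trajectories from a nearby rational point $x$, and their returns are equal. After removing their common initial path, statement (a) and the choice of $N_0$ in the previous proof give an index $j$ with $b(y)\neq0$. So $u$ was discarded, a contradiction. Hence $R_u\in\mathcal G_+$ for almost every $u$. ∎
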